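# A Short Proof of the Distributed Bounds for Directed Betweenness Centrality and All Pairs Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betweenness centrality (BC) ranks the nodes of a network by their share of its shortest paths. Pontecorvi and Ramachandran gave $O(n)$-round CONGEST algorithms, with small constant factors, for BC and all pairs shortest paths (APSP) in unweighted directed graphs and in weighted directed acyclic graphs (dags). We give a short proof of their bounds. In any unweighted directed graph with $n$ nodes, $m$ edges and largest finite distance $\Delta$, APSP takes $n+\Delta+1\le 2n$ rounds and $mn$ messages, and BC takes twice as many of each. Each node halts on a local test, and no leader, spanning tree or knowledge of $n$ is used. If all nodes must halt in the same round, a standard final step gives the original unweighted bounds under the original hypotheses. As in their work, links are bidirectional, and exact BC assumes that a message can hold a path count or a dependency value.

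## 1 Introduction

Many distributed graph algorithms run one search from every node and pipeline the searches over links of small bandwidth. For unweighted directed graphs, Pontecorvi and Ramachandran [16] gave a pipeline in which each node forwards each source only once. They obtained betweenness centrality by running it backwards.

Their proof follows the lists held by the nodes as these lists change. It then analyzes a separate procedure that computes the diameter and fixes a common starting time for the backward pass. In this paper we read the whole forward execution off the *final* lists. This shortens the proof of correctness and shows that a node can tell by itself when it has finished. We then run the backward pass without a common starting time.

**Betweenness Centrality.** Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and positive edge weights $c(u,v)$. In an unweighted graph all weights are 1. Write $\sigma_{st}$ for the number of shortest paths from $s$ to $t$, and $\sigma_{st}(v)$ for the number of these that contain $v$. Then
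$$\mathrm{BC}(v)=\sum_{s\ne v,\ t\ne v}\frac{\sigma_{st}(v)}{\sigma_{st}},$$
where pairs with no path are omitted.

### 1.1 CONGEST Model

We use the model of [16]. Nodes have distinct $O(\log n)$-bit IDs and know their incident edges. Communication takes place on the underlying undirected graph $U_G$. All nodes start in round 1. In each round a node sends at most one message to each neighbor, receives messages, and computes. An algorithm takes $T$ rounds if every node has produced its output and halted by the end of round $T$.

A message has $O(\log n)$ bits, with weights assumed to be polynomially bounded integers. For exact BC it may also hold one path count $\sigma_{sv}$ or one value $\psi_s(v)$, defined in Section 3. These are the two quantities transmitted in [16], and as there they can instead be approximated by the floating point method of [10]. No decision about when to send depends on them, and they can be dropped if only distances and predecessors are wanted.

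We write $d(s,v)$ for the distance from $s$ to $v$. The diameter $D$ is infinite unless $G$ is strongly connected. The largest *finite* distance is $\Delta$, so $\Delta\le\min\{D,n-1\}$ in an unweighted graph. In a dag, $L$ is the largest number of edges on a path.

An undirected edge is treated as two opposite edges and counts twice in $m$. The undirected bounds of [16] must be read in the same way, since that algorithm sends $n$ messages in each direction of every edge of a connected graph. The diameter of an undirected graph is $D_u$.

## 2 Our Results

Computing APSP means that each node $v$ learns $d(s,v)$ for every $s$ that reaches it. Computing BC means that $v$ learns $\mathrm{BC}(v)$.

**Theorem 1.** *Let $G$ be any unweighted directed graph, and let $F=n+\Delta+1\le\min\{n+D+1,\,2n\}$. The following hold in the model of Section 1.1, without knowledge of $n$.*

**(I)** *Algorithm 1 computes APSP in $F$ rounds with at most $mn$ messages.*

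**(II)** *Algorithms 1 and 2 compute BC in $2F$ rounds with at most $2mn$ messages.*

**(III)** *If $G$ is undirected, the same bounds hold with $D_u$ in place of $D$.*

These bounds imply those of all three cases of the main theorem of [16]. The algorithm there also lets every node know that the *whole* computation has ended. The next statement includes this guarantee.

**Corollary 1.** *In an unweighted graph, APSP can be computed with all nodes halting in the same round, within the following bounds.*

1. *If $n$ is known: $\min\{n+4D+3,\,2n\}$ rounds and $mn+4m$ messages.*
2. *If $n$ is known: $2n$ rounds and $mn$ messages.*
3. *If $n$ is unknown and $G$ is strongly connected: $n+4D+3$ rounds and $mn+4m$ messages.*

*In each case BC can be computed, again with a common halting round, within twice these bounds. For undirected graphs $D$ becomes $D_u$.*

The same method gives the bounds of the second theorem of [16].

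**Theorem 2.** *In any weighted dag, in the model of Section 1.1 and without knowledge of $n$, APSP can be computed in $n+L$ rounds with at most $mn$ messages. BC can be computed in $2(n+L)$ rounds with at most $2mn$ messages. Nodes may halt in different rounds.*

### 2.1 New Techniques

We keep the forward sending rule of [16]. We change its analysis, its stopping rule and the schedule of the backward pass.

- **A fixed timetable.** We define from the graph alone the round in which $v$ should send source $s$. One inequality and one induction show that the execution follows this timetable. They replace Lemmas 1–4 of [16], and no entry has to be tracked as it moves in a list.
- **Stopping on silence.** A node's timetable never has two idle rounds in a row before its end. For Theorem 1, this observation replaces the counting of $n$, the BFS tree and the APSP-Finalizer procedure of [16], together with the division into three cases.
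- **Reversal without a common start.** In the backward pass each node announces the timestamp that it will handle next. This lets one lemma serve both unweighted graphs and weighted dags, whatever their connectivity.

### 2.2 Related Work

Linear-round APSP for unweighted undirected graphs is due to Holzer and Wattenhofer [9] and to Peleg, Roditty and Tal [15]. Hua et al. [10] extended it to BC. Pipelining by sorted lists was introduced by Lenzen and Peleg [12]; see also Lenzen, Patt-Shamir and Peleg [11]. Their algorithm may send a source several times. The single-send rule and the idea of reversing its timestamps come from [16]. They were implemented in [8], and the rule was extended to weighted graphs in [2].

The comparison of positions in our Lemma 1 is not new. The fact that the first $k$ entries of a list come from the first $k$ entries of neighboring lists underlies source detection [11, 12], and versions for changing lists appear in [16, 2]. Our contribution is to use it to determine the execution exactly.

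Silence has served as a stopping test before. Almeida, Baquero and Cunha [3] wait for two rounds with no new source, in undirected networks with large messages. Métivier, Robson and Zemmari [13] use a similar test for waves scheduled by a leader. Our announcements adapt the timestamp promises of Chandy and Misra's distributed simulation [6], and are related to Awerbuch's synchronizers [4].

Crescenzi, Fraigniaud and Paz [7] give a simple BC algorithm in the distance-vector model, and termination detection for it is studied in [1]. That model allows $\Theta(n)$ values per edge in each phase, so it avoids the scheduling problem considered here.

**Organization of the Paper.** Section 3 recalls the sequential recurrences. Section 4 proves Theorem 1 and Corollary 1, and Section 5 proves Theorem 2.

## 3 Brandes' Recurrences

We have $d(v,v)=0$, $\sigma_{vv}=1$ and $P_v(v)=\emptyset$. If $s\ne v$ reaches $v$, then
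$$d(s,v)=\min_{(u,v)\in E}\bigl(d(s,u)+c(u,v)\bigr),\qquad \sigma_{sv}=\sum_{u\in P_s(v)}\sigma_{su},\tag{1}$$
where the set $P_s(v)$ of *predecessors* consists of the in-neighbors that attain the minimum.

For such $s$ and $v$, put $\delta_{s\bullet}(v)=\sum_{t\ne s,v}\sigma_{st}(v)/\sigma_{st}$ and $\psi_s(v)=(1+\delta_{s\bullet}(v))/\sigma_{sv}$. Then $\mathrm{BC}(v)$ is the sum of $\delta_{s\bullet}(v)$ over all $s\neq v$ that reach $v$. Brandes [5, Theorem 6] proved that
$$\delta_{s\bullet}(v)=\sigma_{sv}\sum_{w:\ v\in P_s(w)}\psi_s(w).\tag{2}$$
This identity is the only result that we quote without proof.

In our forward passes each node $v$ keeps a *table*, which initially holds the exact entry for source $v$. Nodes send triples (source, distance, count) to their out-neighbors. For each $s\ne v$ of which it has heard, $v$ evaluates (1) on the triples received so far. This gives an entry with estimates $\hat d(s)$, $\hat\sigma(s)$ and $\hat P(s)$. A triple sent by $u$ is *true* if it has the form $(s,d(s,u),\sigma_{su})$. The following is immediate from (1).

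**Observation 1.** *Suppose that $v$ has received only true triples, at most one per source from each in-neighbor. Then every source $s$ in its table reaches $v$, and $\hat d(s)\ge d(s,v)$. Once all nodes of $P_s(v)$ have sent their triples for $s$, the entry for $s$ is exact.*

## 4 APSP and BC in Unweighted Directed Graphs

### 4.1 The Sending Rule

Let $\hat L_v$ list the pairs $(\hat d(s),s)$ of the current table of $v$ in lexicographic order. Positions are numbered from 1. The entry in position $j$ is *due* in round $\hat d(s)+j$. These numbers strictly increase along the list, so at most one entry is due in any round.

> **Algorithm 1.** Directed APSP, round $r$ at node $v$.
>
> 1. If the entry for a source $s$ is due in round $r$, send $(s,\hat d(s),\hat\sigma(s))$ to all out-neighbors and record $r$ as the timestamp of $s$.
> 2. Receive triples and update the table.
> 3. If no entry was due in Step 1 and none is now due in round $r+1$, finish.

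Steps 1 and 2 are the main loop of Algorithm 3 in [16].

### 4.2 Distances, Predecessors, and Path Counts

Let $L_v$ be the sorted list of the correct pairs $(d(s,v),s)$, over all $s$ that reach $v$. Define the *timetable*
$$\tau_{sv}=d(s,v)+\bigl(\text{position of }s\text{ in }L_v\bigr).$$
It depends only on the graph and the IDs.

**Lemma 1.** *If $u\in P_s(v)$, then $\tau_{su}<\tau_{sv}$.*

*Proof.* If $x$ comes no later than $s$ in $L_u$, then
$$(d(x,v),x)\le(d(x,u)+1,x)\le(d(s,u)+1,s)=(d(s,v),s),$$
so $x$ comes no later than $s$ in $L_v$. Thus the position of $s$ does not decrease from $L_u$ to $L_v$, while its distance grows by one. ∎

**Lemma 2.** *Run Algorithm 1 without Step 3. Then $v$ sends source $s$ in round $r$ if and only if $\tau_{sv}=r$, and its entry for $s$ is exact at that time.*

*Proof.* We use induction on $r$. Consider $v$ at the start of round $r$, and let $d_j$ be the distance in position $j$ of $L_v$. By the induction hypothesis, Observation 1 applies. So $\hat L_v$ arises from $L_v$ by deleting some pairs, increasing others, and sorting. These operations cannot decrease the $j$th smallest pair. Hence no position $j$ with $d_j+j>r$ is due in round $r$.

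The positions with $d_j+j\le r$ form a prefix of $L_v$. By Lemma 1 and the induction hypothesis, each source in this prefix has already been sent by all its predecessors, so its entry is exact. The prefix is therefore also a prefix of $\hat L_v$, and its position $j$ is due in round $r$ exactly when $d_j+j=r$. ∎

*Proof of Theorem 1(I).* A shortest path from $s$ to $v$ contains nodes at every distance $0,1,\dots,d(s,v)$ to $v$. Hence $d_1=0$ and $d_{j+1}-d_j\in\{0,1\}$. By Lemma 2, node $v$ sends in round 1, and its successive sends are one or two rounds apart. Its last send is in round at most $\Delta+n$.

So the first two consecutive rounds with nothing due are the two that follow the last send. Step 3 thus suppresses no message, and it stops $v$ by round $F$ with a complete and exact table. Each edge carries at most one triple per source, for a total of at most $mn$. ∎

For example, a node whose list has distances $0,1,1,2$ sends in rounds $1,3,4,6$ and finishes at the end of round 7.

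### 4.3 Accumulation and BC

Each node now evaluates (2) for its sources in decreasing order of timestamp. Let $Q_v$ be the set of sources $s\ne v$ that reach $v$ and that $v$ has not yet processed. Let $a_v$ be the largest timestamp in $Q_v$, with $a_v=0$ if $Q_v$ is empty. Node $v$ starts the following algorithm in the round after its own forward pass finishes. It stores any backward messages that arrive earlier.

> **Algorithm 2.** Accumulation at node $v$.
>
> 1. In the first round, announce $a_v$ to all in-neighbors.
> 2. In each later round, while $Q_v\ne\emptyset$, test whether every out-neighbor has made an announcement and its latest one is at most $a_v$. If so:
>    - Remove from $Q_v$ the source $s$ with timestamp $a_v$.
>    - Compute $\delta_{s\bullet}(v)$ by (2), summing over the messages $(s,d(s,w),\psi_s(w))$ received from out-neighbors $w$ with $d(s,w)=d(s,v)+c(v,w)$.
>    - Send $(s,d(s,v),\psi_s(v))$ to all in-neighbors, and announce the new $a_v$ in the same message.
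> 3. As soon as $Q_v$ is empty, output the sum of the values $\delta_{s\bullet}(v)$ and halt.

We state the next lemma for weighted graphs so that it also applies in Section 5.

**Lemma 3.** *Suppose that every node $v$ finishes a forward pass by round $F$. Suppose that it then knows $d(s,v)$, $\sigma_{sv}$ and a timestamp $\tau_{sv}\in\{1,\dots,F\}$ for each $s$ that reaches it. Assume that the timestamps at each node are distinct, and that $\tau_{sv}<\tau_{sw}$ whenever $v\in P_s(w)$. Then Algorithm 2 computes BC by round $2F$, with at most $mn$ further messages.*

*Proof.* Suppose that $v$ processes $s$, and let $v\in P_s(w)$. The latest announcement of $w$ is at most $\tau_{sv}$, which is less than $\tau_{sw}$. So $w$ has already processed $s$, and $v$ has received the result. By induction on time, every evaluation of (2) is correct.

We claim, for $t=F+1,F,\dots,2$, that by the end of round $2F+2-t$ every node has made its first announcement and has processed all its sources with timestamp at least $t$. For $t=F+1$ this is Step 1. If the claim holds for $t+1$, then all latest announcements are at most $t$ when round $2F+2-t$ begins. Any node with $a_v=t$ therefore passes the test and processes that source. This proves the claim.

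A source $s\ne v$ has a predecessor at $v$, so $\tau_{sv}\ge2$. Taking $t=2$ shows that all nodes halt by round $2F$. Finally, each node sends at most $1+(n-1)$ messages on each incoming edge. ∎

*Proof of Theorem 1(II) and (III).* Lemmas 1 and 2 and part (I) supply the hypotheses of Lemma 3. A node is in only one pass at a time, so it never has two messages for the same neighbor in one round. This proves (II). Part (III) is the case in which every edge has an opposite edge. ∎

### 4.4 Halting in a Common Round

This section is needed only for Corollary 1. It uses a standard convergecast [14].

*Proof of Corollary 1.* Put $(T,N)=(F,2n)$ for APSP and $(T,N)=(2F,4n)$ for BC. By Theorem 1 every node has its output by round $T\le N$. In case 2, all nodes simply wait until round $N$.

In case 3 every table lists all nodes, so the node $z$ of least ID recognizes itself. Once $z$ has its output, it floods $U_G$ to build a BFS tree, of height $H\le D$. In the round after a node is first reached, it tells each neighbor its depth and whether that neighbor is its parent. By round $T+H+2$, every node has its output and knows its children.

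A node that has its output, knows its children and has heard from all of them reports the largest depth in its subtree to its parent. So in some round $t\le T+2H+2$, node $z$ learns $H$ and knows that all nodes are done. It sends $R=t+H$ down the tree. Every node receives $R$ by round $R\le T+3D+2$ and halts at the end of round $R$.

This adds at most $2m+2(n-1)\le4m$ messages. Each has $O(\log n)$ bits and can be appended to any other message on its link. The round bound is $n+4D+3$ for APSP and $2n+5D+4\le2(n+4D+3)$ for BC.

In case 1, a node acts as $z$ only if its table has $n$ sources and it is the least of them. If such a node exists, then $U_G$ is connected and the procedure is valid. Otherwise put $R=\infty$. All nodes halt in round $\min\{R,N\}$, which they can do because a node that has not received $R$ by round $N$ knows that $R>N$. When $D$ is finite, $z$ exists and the bound on $R$ above applies. ∎

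## 5 APSP and BC in Weighted DAGs

In a dag it is enough to sort the sources by ID. Let $\ell(v)$ be the largest number of edges on a path ending at $v$. Delaying $v$ by $\ell(v)$ rounds is an idea of [16], where these levels are computed in a separate phase and the IDs are relabeled as $1,\dots,n$. Here neither step is needed.

> **Algorithm 3.** Weighted dag APSP at node $v$.
>
> 1. Wait until a triple has arrived from every in-neighbor. A node with no in-neighbor does not wait.
> 2. In each following round, send to all out-neighbors the triple of the least unsent source in the table, and record the round as its timestamp. Finish when a round ends with no unsent source in the table.

Let $s_1<\dots<s_k$ be the nodes that reach $v$, including $v$ itself, and define $\tau_{s_jv}=\ell(v)+j$.

**Lemma 4.** *If $(u,v)\in E$ and $s$ reaches $u$, then $\tau_{su}<\tau_{sv}$. In Algorithm 3, node $v$ sends the true triple for $s_j$ in round $\tau_{s_jv}$ and finishes in round $\ell(v)+k$.*

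*Proof.* We have $\ell(u)<\ell(v)$, and every node that reaches $u$ also reaches $v$. This gives the inequality.

For the rest we use induction in topological order. Each in-neighbor $u$ first sends in round $\ell(u)+1$, so $v$ begins Step 2 in round $\ell(v)+1$. By the inequality and Observation 1, the entry for $s_j$ is present and exact when round $\ell(v)+j$ begins, and the table contains only nodes that reach $v$. Hence $v$ sends $s_1,\dots,s_k$ in consecutive rounds and then finishes. ∎

*Proof of Theorem 2.* By Lemma 4, APSP takes at most $n+L$ rounds and $mn$ messages. For BC, apply Lemma 3 with $F=n+L$. ∎

## 6 Conclusion

The bounds of [16] follow from a timetable whose entries are distinct at each node and increase along shortest paths. In unweighted graphs and in weighted dags, the nodes can follow such a timetable without knowing it in advance, and they can detect its end locally. Lemma 3 then turns APSP into BC within twice the bounds on rounds and messages. That lemma holds for arbitrary positive weights, so it also applies to any other forward pass that supplies distances, path counts and timestamps of this kind.
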